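\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\E{\mathbb E}\def\R{\mathbb R}\def\Q{\mathbb Q}\def\Z{\mathbb Z}
\def\PP{\mathbb P}\def\Sy{\mathbb S}
\def\Fc{\mathcal F}\def\Gc{\mathcal G}\def\Dc{\mathcal D}\def\Kc{\mathcal K}\def\Cc{\mathcal C}
\def\tr{\operatorname{tr}}\def\Id{\mathrm{Id}}\def\eps{\varepsilon}
\def\cv{\le_{\rm c}}\def\la{\langle}\def\ra{\rangle}

\title{\Large\bf The continuous-time limit of\\ price-impact martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
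\maketitle

\begin{abstract}
Price-impact martingale optimal transport (PIMOT) gives the model-independent superhedging price of a claim when each rebalancing trade has a quadratic cost. We find its limit as the number of fixing dates tends to infinity, for any number of assets and for temporary or transient impact, including power-law decay. Single price moves are assumed small, but no bound is placed on volatility. First, we prove that the limit is a transport problem over continuous martingales in which realized covariance is a second unknown. It may differ from the quadratic variation of the martingale, at a cost computed explicitly from the impact kernel. For temporary impact this cost is the Bures--Wasserstein metric tensor. Second, we price variance swaps in closed form, find the order size beyond which their price is infinite, and show that optimal models for variance options stop on barriers of Root and Rost type. Finally, we prove a linear rate in the frictionless limit with no assumption on optimal hedges.
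\end{abstract}

\section{Introduction}

Martingale optimal transport (MOT) bounds the price of an exotic claim by optimizing over the martingales that match the quoted calls. It has a discrete-time form, due to Beiglb\"ock, Henry-Labord\`ere and Penkner~\cite{BHP}, and a continuous-time form, due to Galichon, Henry-Labord\`ere and Touzi~\cite{GHT}. In the second, realized variance is identified with the quadratic variation of the martingale. A variance swap then has a unique price, and the bounds for variance options are attained by the embeddings of Root and Rost; see Cox and Wang~\cite{CW1,CW2}.

Bayraktar, Deng, Huang and Norgilas~\cite{BDHN} charge $\kappa q^2/2$ for an order of $q$ shares at each fixing date. They prove that the superhedging price is a transport problem in which the price process $X$ need not be a martingale, but pays the penalty
\[
 \min_{M\text{ martingale}}\ \frac1{2\kappa}\,\E\sum_n|M_n-X_n|^2 .
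\]
They call this problem PIMOT, and in~\cite{BDHN2} they construct its one-period optimizers. In both papers the number of dates is fixed. Yet impact is paid at every rebalancing, and contracts such as variance swaps have hundreds of fixings. We therefore ask what PIMOT becomes when the fixings are frequent.

Scaling limits of superhedging prices under frictions go back to Kusuoka~\cite{Kus}. For quadratic costs in the binomial model they were obtained by G\"okay and Soner~\cite{GS}, Dolinsky and Soner~\cite{DS} and Bank and Dolinsky~\cite{BD}. The last paper is the closest to ours. It treats path-dependent claims and a spread that recovers exponentially after each trade. Bank, Dolinsky and G\"okay~\cite{BDG} allow volatility to range over a fixed interval, with truncated costs. These results concern one asset, have no quoted options, and prescribe the realized variance, exactly or within bounds. The multi-asset limit in~\cite{BDP} is for proportional costs.

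Here we consider $d$ assets, calls at finitely many maturities, and $N$ fixing dates between consecutive maturities. The only restriction on paths is that each move is at most $\delta_N$, where $\sqrt{\log N/N}\ll\delta_N\ll1$. Orders $q_n$ cost $\frac12\sum\la q_n,K_{n-n'}q_{n'}\ra$ for a matrix-valued kernel $K$. The claim $\Phi$ may depend on calendar time $\tau$, the price path and its realized covariance.

Our main result, Theorem~\ref{thm:main}, states that the superhedging prices converge to
\begin{equation}\label{eq:intro}
 \max\ \E\Bigl[\Phi(\tau,M,A)-\int j\bigl(dA,d\la M\ra\bigr)\Bigr].
\end{equation}
The maximum is over continuous martingales $M$ with the quoted marginals, clocks $\tau$, and adapted increasing matrix processes $A$. Thus the martingale constraint, which PIMOT relaxes, is restored in the limit. What is relaxed instead is the identity $A=\la M\ra$ between realized covariance and quadratic variation. The function $j$ is the Legendre transform of an explicit resolvent built from $K$. For temporary impact $\kappa$ on each asset,
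\[
 j(\alpha,\sigma)=\frac1{2\kappa}\lim_{t\downarrow0}\frac1{t^2}\,
 \mathcal W_2\bigl(\mathcal N(0,\alpha),\mathcal N(0,\alpha+t(\sigma-\alpha))\bigr)^2,\qquad\alpha>0 .
\]
When $d=1$ this is $(\alpha-\sigma)^2/(8\kappa\alpha)$, which for constant $\alpha$ is the penalty in~\cite{BD,DS,GS}. To our knowledge, the limiting penalty for several assets, or for a general kernel, had not been identified in any model.

Our second contribution concerns claims on realized variance. Proposition~\ref{prop:swap} prices covariance swaps. With one asset and temporary impact, the price of $\lambda$ variance swaps is $(1-\sqrt{1-8\kappa\lambda})/(4\kappa)$ times the frictionless price of one swap if $\lambda<1/(8\kappa)$, and is infinite if $\lambda>1/(8\kappa)$. For variance options, Theorem~\ref{thm:barrier} determines $dA/d\la M\ra$ in every optimal model and shows that the barrier structure of Root and Rost persists under every kernel.

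Finally, Proposition~\ref{prop:limits} scales the kernel by $\eps$. For claims that are Lipschitz in realized covariance, the gap to continuous-time MOT is $O(\eps)$. The corresponding rate in~\cite{BDHN} assumes a bounded frictionless superhedge, while no such assumption is needed here. As $\eps\to\infty$, realized covariance becomes unconstrained but the price remains a martingale.

\textbf{Organization of the paper.} Section~\ref{sec:model} describes the market and states the limit theorem. Section~\ref{sec:var} treats claims on realized variance, and Section~\ref{sec:limits} treats small and large impact. All proofs are in Section~\ref{sec:proofs}.

\subsection{Notation}

We write $\Sy$ for the symmetric $d\times d$ matrices, $\Sy_+$ for the positive semidefinite ones, and $\la\Lambda,\alpha\ra=\tr(\Lambda\alpha)$. The Euclidean norm of a vector or matrix is $|\cdot|$. The spaces $\ell^2(\Z)$ and $\ell^2(\mathbb N_0)$ consist of $\R^d$-valued sequences, and matrices act on them term by term. We use $\|\cdot\|$ for their norms and for operator norms, and $\|\xi\|_2=(\E\|\xi\|^2)^{1/2}$ for random elements. The sequence $(v,0,0,\dots)$ is denoted by $ve_0$. For a sequence $x$, set $\Delta x_n=x_n-x_{n-1}$ and $[x]_n=\sum_{i=1}^n\Delta x_i\Delta x_i^\top$. We abbreviate $\E[\,\cdot\mid\Fc_n]$ to $\E_n$. Constants $C$ may change from line to line and never depend on $N$.

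\section{Model and Limit Theorem}\label{sec:model}

\subsection{The market}

Fix $d,T\in\mathbb N$ and a spot vector $x_0$. Calls on asset $a$ are quoted at the maturities $t=1,\dots,T$ and determine laws $\mu^a_t$. We assume throughout that these laws have compact support and increase in convex order:
\[
 \delta_{x_0^a}\cv\mu_1^a\cv\cdots\cv\mu_T^a,\qquad a=1,\dots,d .
\]
In the $N$th market, fixings and trades take place at the times $n/N$, for $0\le n\le\bar n:=NT$. The unaffected price $X=(X_n)_{n\le\bar n}$ is the canonical process on the compact set $\Omega_N$ of paths that start at $x_0$ and satisfy $|\Delta x_n|\le\delta_N$ for every $n$. We assume that
\begin{equation}\label{eq:delta}
 \delta_N\to0,\qquad N\delta_N^2/\log N\to\infty .
\end{equation}
The first condition replaces the continuity of paths in~\cite{GHT}. By the second and L\'evy's modulus of continuity, $\Omega_N$ eventually contains the sampled paths of any continuous martingale from $x_0$ with bounded volatility.

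A strategy $H$ consists of bounded Borel holdings $H_n=h_n(X_0,\dots,X_n)\in\R^d$ for $0\le n<\bar n$. We set $H_{-1}=H_{\bar n}=0$ and $q_n=\Delta H_n$. The net gain is
\[
 G_K(H):=\sum_{n<\bar n}H_n\cdot\Delta X_{n+1}-\frac12\sum_{n,n'=0}^{\bar n}\la q_n,K_{n-n'}q_{n'}\ra .
\]
This is the linear propagator model; see~\cite{AKS} for several assets. The kernel consists of real matrices $K_k=K_{-k}^\top=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\omega}\widehat K(\omega)\,d\omega$. We assume that $\widehat K$ is integrable, is continuous on the circle except possibly at $0$, and satisfies
\begin{equation}\label{eq:kernel}
 \widehat K\ge c\,\Id\ \text{ for some }c>0,\qquad \lim_{\omega\to0}\omega^2\widehat K(\omega)=0 .
\end{equation}
As in~\cite{BD}, the size of impact and its decay per trading date do not depend on $N$.

\begin{example}
Temporary impact is the case $K_0>0$ and $K_k=0$ for $k\ne0$. For diagonal $K_0$ this is the cost in~\cite{BDHN} with constant coefficients. More generally, let $K_k=g(|k|)K_0$, where $g(0)=1$ and $g$ is strictly convex and decreases to zero. With $w_l=g(l-1)-2g(l)+g(l+1)>0$ we have $\sum_{l\ge1}lw_l=1$ and
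\[
 \widehat K(\omega)=\sum_{l\ge1}w_l\,\frac{|1-e^{il\omega}|^2}{|1-e^{i\omega}|^2}\,K_0 ,
\]
so the assumptions hold. This covers exponential decay, the power laws $(1+k)^{-\beta}$ for all $\beta>0$, and finite sums of such kernels.
\end{example}

\subsection{Superhedging and the primal problem}

Let $\Cc$ be the space of continuous curves $\gamma=(\tau,x,A):[0,T]\to\R\times\R^d\times\Sy_+$ starting at $(0,x_0,0)$, such that $\tau$ and $A$ are nondecreasing and $\tau_t=t$ at the integers. We give it the uniform topology. A path $X\in\Omega_N$ defines the curve
\[
 \gamma^X(s):=\bigl(s,X_{Ns},[X]_{Ns}\bigr),\qquad s\in[0,T],
\]
by linear interpolation. A \emph{time change} is a continuous nondecreasing map $\rho$ of $[0,T]$ that fixes the integers. Calendar time is one of the coordinates, so $\gamma$ and $\gamma\circ\rho$ describe the same history. A \emph{claim} is a continuous function $\Phi:\Cc\to\R$ with $\Phi(\gamma\circ\rho)=\Phi(\gamma)$ for all time changes $\rho$. Examples are continuous functions of the prices and realized covariances at the maturities, of running maxima, of averages $\int x\,d\tau$, and of weighted variances $\int f(x)\,dA$ with $f$ continuous.

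The superhedging price in the $N$th market is
\[
 D^N_K(\Phi):=\inf\Bigl\{\sum_{t,a}\int\varphi^a_t\,d\mu^a_t:\ \sum_{t,a}\varphi^a_t(X^a_{Nt})+G_K(H)\ge\Phi(\gamma^X)\text{ on }\Omega_N\Bigr\},
\]
where the infimum is over continuous functions $\varphi_t^a$ and strategies $H$. Let $\Pi_N$ be the set of laws on $\Omega_N$ under which $X^a_{Nt}\sim\mu^a_t$ for all $t,a$, and let $I_K(\Q):=\sup_H\E_\Q[G_K(H)]$. The minimax argument of \cite[Theorem~2.2]{BDHN} adapts directly to this market.

\begin{proposition}\label{prop:duality}
For every claim, $D_K^N(\Phi)=\sup_{\Q\in\Pi_N}\{\E_\Q[\Phi(\gamma^X)]-I_K(\Q)\}$.
\end{proposition}

\subsection{The continuous-time limit}

Let $(Z_n)$ be a centered stationary sequence with $\E[Z_nZ_{n'}^\top]=K_{n-n'}$, and let $S$ be the covariance matrix of
\[
 (Z_0,\ Z_1-Z_0,\ Z_2-Z_1,\ \dots).
\]
It is a bounded nonnegative operator on $\ell^2(\mathbb N_0)$. Define
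\begin{align}
 \Dc&:=\{\Lambda\in\Sy:\ 2S^{1/2}\Lambda S^{1/2}\le(1-\eps)\Id\text{ for some }\eps>0\},\notag\\
 \Theta(\Lambda)&:=\bigl[\Lambda(\Id-2S\Lambda)^{-1}\bigr]_{00},\qquad\Lambda\in\Dc,\label{eq:Theta}\\
 j(\alpha,\sigma)&:=\sup_{\Lambda\in\Dc}\{\la\Lambda,\alpha\ra-\la\Theta(\Lambda),\sigma\ra\},\qquad\alpha,\sigma\in\Sy_+,\label{eq:j}
\end{align}
where $[\,\cdot\,]_{00}$ is the upper left $d\times d$ block. The set $\Dc$ is open and convex and contains $0$. The function $j$ is nonnegative, convex, lower semicontinuous and positively homogeneous. It vanishes exactly when $\alpha=\sigma$, because $\Theta(\Lambda)=\Lambda+O(|\Lambda|^2)$ and, by \eqref{eq:var} below, $\Theta(\Lambda)\ge\Lambda$.

A \emph{model} is an adapted process $(\tau,M,A)$ with paths in $\Cc$, on some filtered probability space with the usual conditions, such that $M$ is a martingale, $M^a_t\sim\mu^a_t$ for all maturities and assets, and $\E[\tr A_T]<\infty$. Put $V=\tr A+\tr\la M\ra$, and let $\alpha,\sigma$ be predictable densities of $A,\la M\ra$ with respect to $V$. Set
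\begin{equation}\label{eq:P}
 J(A,M):=\int_0^Tj(\alpha_s,\sigma_s)\,dV_s,\qquad
 P_K(\Phi):=\sup_{\rm models}\E\bigl[\Phi(\tau,M,A)-J(A,M)\bigr].
\end{equation}
By homogeneity, any other dominating process $V$ gives the same $J$. Models with $J=0$ exist: embed the marginals of the assets in independent Brownian motions, and take $\tau_s=s$ and $A=\la M\ra$.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a claim such that, for some $C<\infty$ and $\Lambda_0\in\Dc$,
\begin{equation}\label{eq:growth}
 -C(1+\|x\|_\infty+\tr A_T)\le\Phi(\tau,x,A)\le C(1+\|x\|_\infty)+\la\Lambda_0,A_T\ra .
\end{equation}
Then
\[
 \lim_{N\to\infty}D_K^N(\Phi)=P_K(\Phi)\in\R,
\]
and the supremum in \eqref{eq:P} is attained.
\end{theorem}

The limit is the same for all sequences satisfying \eqref{eq:delta}. Proposition~\ref{prop:swap} shows that for $d=1$ the threshold for $\Lambda_0$ cannot be raised. The theorem does not cover paths with jumps, unbounded marginals, or calls quoted at every fixing date.

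\subsubsection{A heuristic derivation of the penalty}

Suppose that news moves the martingale by $v$. The price can absorb this move in steps $y_0,y_1,\dots$ with sum $v$. This adds $\sum y_ky_k^\top$ to the realized covariance and $vv^\top$ to the quadratic variation. The later steps are predictable, but impact limits the profit that can be made from them. For a claim paying $\la\Lambda,A_T\ra$, the worst response maximizes $\sum\la y_k,\Lambda y_k\ra$ minus that profit. This is a quadratic problem with value $\la v,\Theta(\Lambda)v\ra$, and $j$ is its conjugate. The proof has to show that interactions between responses to different news give nothing better, even when the kernel is not summable. It also has to realize the responses with exact marginals and small moves.

\subsubsection{Temporary impact}

\begin{proposition}\label{prop:temp}
Suppose that $K_k=0$ for $k\ne0$, and write $R=K_0^{1/2}$. Then $\Dc=\{\Lambda:8R\Lambda R<\Id\}$ and
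\[
 \Theta(\Lambda)=\tfrac14R^{-1}\bigl(\Id-\sqrt{\Id-8R\Lambda R}\bigr)R^{-1},\qquad
 j(\alpha,\sigma)=\sup_{\Gamma\in\Sy}\{\la\Gamma,\alpha-\sigma\ra-2\la\Gamma K_0\Gamma,\alpha\ra\}.
\]
For $\alpha>0$, the supremum equals $\frac12\la\Gamma,\alpha-\sigma\ra$, where $\Gamma$ solves $2(K_0\Gamma\alpha+\alpha\Gamma K_0)=\alpha-\sigma$.
\end{proposition}

For $K_0=\kappa\Id$, it follows that $2\kappa j(\alpha,\sigma)=\tr(U\alpha U)$, where $U\alpha+\alpha U=\sigma-\alpha$. This is the squared length of the tangent vector $\sigma-\alpha$ at $\alpha$ in the Wasserstein geometry of Gaussian laws~\cite{Tak}, which gives the formula in the Introduction.

\begin{remark}[Transient impact]
In the spread model of~\cite{BD}, transient impact has the same limit as temporary impact with another coefficient. This is not so for the propagator model. If $d=1$, expanding \eqref{eq:Theta} gives
\[
 \Theta(\lambda)=\lambda+2K_0\lambda^2+4\Bigl(K_0^2+\sum_{k\ge1}(K_k-K_{k-1})^2\Bigr)\lambda^3+O(\lambda^4).
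\]
An equivalent temporary impact would need the coefficient $K_0$, and the sum would then have to equal $K_0^2$. The sum is smaller for every strictly decreasing kernel.
\end{remark}

\section{Claims on realized variance}\label{sec:var}

\subsection{Variance and covariance swaps}

For $d=1$ we have $\Dc=(-\infty,\lambda_*)$, where $\lambda_*:=1/(2\|S\|)$.

\begin{proposition}\label{prop:swap}
For $\Lambda\in\Dc$,
\[
 P_K(\la\Lambda,A_T\ra)=\max_{\rm models}\E\la M_T-x_0,\Theta(\Lambda)(M_T-x_0)\ra .
\]
If $d=1$, then $D^N_K(\lambda A_T)$ tends to $\Theta(\lambda)\operatorname{Var}(\mu_T)$ for $\lambda<\lambda_*$ and to $+\infty$ for $\lambda>\lambda_*$.
\end{proposition}

A covariance swap with weights $\Lambda$ therefore costs as much as a frictionless swap with weights $\Theta(\Lambda)$. Under temporary impact $\kappa$ we have $\lambda_*=1/(8\kappa)$. As an order of variance swaps grows to this size, the price per swap rises to twice its frictionless value.

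\subsection{Structure of optimal models}

Let $d=T=1$, write $\mu=\mu_1$, and consider $\Phi=F(A_1)$. Assume that $F\in C^1([0,\infty))$, that $F'$ is bounded, and that $\sup F'<\lambda_*$. Optimal models exist by Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:barrier}
Let $(\tau,M,A)$ be any optimal model, and put $\zeta=A_1$.
\begin{enumerate}
\item[\textup{(i)}] We have
\[
 dA_s=\Theta'\bigl(\E[F'(\zeta)\mid\Fc_s]\bigr)\,d\la M\ra_s .
\]
Consequently $M_s=W_{A_s}$, where $W$ is a continuous martingale stopped at $\zeta$ whose variance rate before $\zeta$ lies between two positive constants.
\item[\textup{(ii)}] If $F$ is strictly concave, there is a lower semicontinuous function $b:\R\to[0,\infty]$ such that $\zeta=\inf\{r\ge0:r\ge b(W_r)\}$ almost surely.
\item[\textup{(iii)}] If $F$ is strictly convex and $\mu(\{x_0\})=0$, there are a nonincreasing function $b_-$ and a nondecreasing function $b_+$ such that, almost surely, $b_-(r)\le W_r\le b_+(r)$ for all $r$, and $W_\zeta\in\{b_-(\zeta),b_+(\zeta)\}$.
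\end{enumerate}
\end{theorem}

Parts (ii) and (iii) describe a Root barrier and a Rost barrier in the plane of realized variance and price. Without friction, $W$ is a stopped Brownian motion. Under temporary impact, its variance rate at $r=A_s$ is $(1-8\kappa\,\E[F'(\zeta)\mid\Fc_s])^{1/2}$.

\section{Small and large impact}\label{sec:limits}

Replacing $K$ by $\eps K$ replaces $\Dc$ by $\Dc/\eps$, $\Theta(\Lambda)$ by $\Theta(\eps\Lambda)/\eps$, and $j$ by $j/\eps$. Let $P_0(\Phi):=\sup_{\rm models}\E[\Phi(\tau,M,\la M\ra)]$ be the value of continuous-time MOT.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[\textup{(i)}] Suppose that the claim $\Phi$ is $L$-Lipschitz in $A$ for the uniform norm and that $|\Phi(\tau,x,0)|\le C(1+\|x\|_\infty)$. If $2\eps L\|S\|<1$, then
\[
 0\le P_{\eps K}(\Phi)-P_0(\Phi)\le\frac{2\eps L^2\|S\|}{1-2\eps L\|S\|}\sum_{a=1}^d\operatorname{Var}(\mu_T^a).
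\]
\item[\textup{(ii)}] If $\Phi$ is a bounded claim, then $P_{\eps K}(\Phi)\uparrow\sup_{\rm models}\E[\Phi(\tau,M,A)]$ as $\eps\to\infty$.
\end{enumerate}
\end{proposition}

The variance swap shows that the order $\eps$ in (i) is exact. The case $L=0$ shows that forward-start, Asian and lookback options carry no liquidity premium in the limit.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:model}}

We first express $\Theta$ as the value of a quadratic problem. We then show that the resulting inequality survives when $\Lambda$ is random and varies slowly, which gives the upper bound. The lower bound is obtained by filtering the increments of a sampled martingale.

\subsubsection{The kernel and the penalty under a fixed law}

Let $(R_k)_{k\in\Z}$ be the Fourier coefficients of $\widehat R:=\widehat K^{1/2}$. They are real and square summable, with $R_{-k}=R_k^\top$. Write $(R\eta)_n=\sum_kR_{n-k}\eta_k$ for $\eta\in\ell^2(\Z)$. For finitely supported $q$,
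\[
 \sum_{n,n'}\la q_n,K_{n-n'}q_{n'}\ra=\|Rq\|^2\ge c\|q\|^2,\qquad\la\eta,Rq\ra=\la R\eta,q\ra .
\]
The convolution $R^{-1}$ with symbol $\widehat K^{-1/2}$ is bounded, self-adjoint and injective. Hence the sequences $R^{-1}u$ with $u$ finitely supported are dense in $\ell^2(\Z)$.

Define $B:\ell^2(\Z)\to\ell^2(\mathbb N_0)$ by $(B\eta)_0=(R\eta)_0$ and $(B\eta)_k=\Delta(R\eta)_k$ for $k\ge1$. Then $S=BB^*$ and
\[
 \|B\|\le\|R\|_*:=\Bigl(\sum_k|R_k|^2\Bigr)^{1/2}+\sup_{\omega\ne0}|(1-e^{i\omega})\widehat R(\omega)|<\infty .
\]
By polar decomposition, $\Lambda\in\Dc$ if and only if $\Id-2B^*\Lambda B$ is positive and invertible. In that case $(\Id-2S\Lambda)^{-1}=\Id+2B(\Id-2B^*\Lambda B)^{-1}B^*\Lambda$, and completing the square gives
\begin{equation}\label{eq:var}
 \la v,\Theta(\Lambda)v\ra=\max_{\eta\in\ell^2(\Z)}\Bigl\{\la y,\Lambda y\ra-\frac12\|\eta\|^2\Bigr\},\qquad y:=ve_0-B\eta .
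\end{equation}
In particular, $\Lambda\mapsto\la\Theta(\Lambda),\sigma\ra$ is smooth, convex and nondecreasing for each $\sigma\in\Sy_+$.

\begin{proof}[Proof of Proposition~\ref{prop:duality}]
Integrating a superhedge under $\Q\in\Pi_N$ gives the inequality ``$\ge$''. For the converse, restrict to continuous holding functions. Since cash is a static payoff,
\[
 D_K^N(\Phi)\le\inf_{\varphi,H}\ \max_{\Q\in\mathcal P(\Omega_N)}\Bigl\{\E_\Q[\Phi(\gamma^X)-G_K(H)]+\sum_{t,a}\Bigl(\int\varphi^a_t\,d\mu_t^a-\E_\Q[\varphi^a_t(X^a_{Nt})]\Bigr)\Bigr\}.
\]
The expression is convex in $(\varphi,H)$. It is affine and continuous in $\Q$ on a compact convex set. The Kneser--Fan minimax theorem lets us exchange the two operations. The infimum over $\varphi$ is $-\infty$ unless $\Q\in\Pi_N$. The infimum over $H$ produces $-I_K(\Q)$, because continuous holding functions are dense in $L^2(\Q)$.
\end{proof}

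\begin{proof}[Proof of Proposition~\ref{prop:temp}]
Here $B$ is the matrix $R$ composed with a scalar difference operator of norm $2$, which gives $\Dc$. In \eqref{eq:var} we may take $\eta_k=0$ for $k<0$. Set $\xi_{-1}=v$ and $\xi_k=R\eta_k$ for $k\ge0$, so that $y_k=\xi_{k-1}-\xi_k$. Let $\Gamma\in\Sy$ and $\Lambda=\Gamma-2\Gamma K_0\Gamma$. Summing the increments of $\la\xi_k,\Gamma\xi_k\ra$ yields
\begin{equation}\label{eq:square}
 \la v,\Gamma v\ra+\tfrac12\|\eta\|^2-\la y,\Lambda y\ra=\tfrac12\|\eta+2R\Gamma y\|^2 .
\end{equation}
Moreover $\Id-8R\Lambda R=(\Id-4R\Gamma R)^2$. Thus $t\Lambda\in\Dc$ for $0<t<1$, and \eqref{eq:square} implies $\Theta(t\Lambda)\le t\Gamma$. Letting $t\uparrow1$ gives $j(\alpha,\sigma)\ge\la\Lambda,\alpha\ra-\la\Gamma,\sigma\ra$.

Conversely, every $\Lambda\in\Dc$ arises from the matrix $\Gamma$ defined by $\Id-4R\Gamma R=\sqrt{\Id-8R\Lambda R}$. The right side of \eqref{eq:square} vanishes when $(\Id-2K_0\Gamma)\xi_k=-2K_0\Gamma\xi_{k-1}$ for all $k\ge0$. The eigenvalues of $2K_0\Gamma$ are real and less than $1/2$, so this recursion decays geometrically. Hence $\Theta(\Lambda)=\Gamma$, and both formulas follow. The last assertion is the first-order condition in $\Gamma$.
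\end{proof}

\begin{lemma}\label{lem:rep}
Let $\Q\in\Pi_N$ satisfy $I_K(\Q)<\infty$. There is a random element $\eta$ of $\ell^2(\Z)$ with $\frac12\|\eta\|_2^2\le I_K(\Q)$ such that $X_n+\E_n[(R\eta)_n]$, $0\le n\le\bar n$, is a martingale in the filtration of $X$.
\end{lemma}

\begin{proof}
Optimizing over multiples of $H$ gives $|\E\sum H_n\cdot\Delta X_{n+1}|^2\le2I_K(\Q)\|Rq\|_2^2$. By the Riesz theorem, there is $\eta$ with the stated bound such that, for all $H$ and with $\xi_n=\E_n[(R\eta)_n]$,
\[
 \E\sum_nH_n\cdot\Delta X_{n+1}=\E\la\eta,Rq\ra=\E\sum_nq_n\cdot\xi_n=-\E\sum_nH_n\cdot\Delta\xi_{n+1}.\qedhere
\]
\end{proof}

\subsubsection{Localization}

The next proof splits each price move according to the date on which it is learned, as in Gordin's method for stationary sequences~\cite{Gor}.

\begin{lemma}\label{lem:loc}
Let $\Kc\subset\Dc$ be compact with $0\in\Kc$, and let $\eps>0$. There is $\ell\in\mathbb N$ with the following property. On any filtered space, let $(v_n)_{n\ge1}$ be martingale differences and $\eta$ a random element of $\ell^2(\Z)$, with $\mathcal E:=\|v\|_2^2+\|\eta\|_2^2<\infty$. Put $\xi_n=\E_n[(R\eta)_n]$ and $Y_n=v_n-\Delta\xi_n$. Then there is $r\in\{0,\dots,\ell-1\}$ such that
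\[
 \E\sum_{n\ge1}\bigl(\la Y_n,\Lambda_nY_n\ra-\la v_n,\Theta(\Lambda_n)v_n\ra\bigr)\le\frac12\|\eta\|_2^2+\eps\mathcal E
\]
for every predictable $\Kc$-valued process $\Lambda$ that vanishes for $n\le r$ and is constant on each block $(r+k\ell,r+(k+1)\ell]$, $k\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We reduce to a kernel $R$ of finite range. Write
\[
 \Delta\xi_n=\bigl(R(\E_n-\E_{n-1})\eta\bigr)_n+\E_{n-1}[\Delta(R\eta)_n].
\]
Apply Cauchy--Schwarz and orthogonality of martingale differences to the first term, and Plancherel's identity to the second. This gives $\|\Delta\xi\|_2\le\|R\|_*\|\eta\|_2$, for any kernel $R$.

Our kernel is a $\|\cdot\|_*$-limit of real kernels of finite range. Indeed, by \eqref{eq:kernel} we may first multiply $\widehat R$ by an even continuous cutoff vanishing near $0$, and then take Fej\'er means. Replacing $R$ by such a kernel $R'$ changes $Y$ by at most $\|R-R'\|_*\|\eta\|_2$, and $B$ by at most $\|R-R'\|_*$. So the function defined by \eqref{eq:var} converges to $\Theta$ uniformly on $\Kc$. We may therefore assume that $R_k=0$ for $|k|>L$, with $\Theta$ defined by \eqref{eq:var}.

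\emph{Step 2.} Fix a block $b=(n_0,n_1]$, on which the weight is an $\Fc_{n_0}$-measurable matrix $\Lambda$. Put $v^b=v\mathbf 1_b$ and $\eta^b=\eta\mathbf 1_b$. Let $\xi^b_{n_0}=0$, and for $n>n_0$ let
\[
 \xi^b_n=\E_n[(R\eta^b)_n],\qquad Y^b_n=v^b_n-\Delta\xi_n^b .
\]
Consider the projections $\pi_{n_0+1}=\E_{n_0+1}$ and $\pi_i=\E_i-\E_{i-1}$ for $i>n_0+1$. Then $Y^b_n=\sum_{n_0<i\le n}\pi_iY_n^b$, and for each $i>n_0$,
\[
 (\pi_iY^b_{i+k})_{k\ge0}=v_i^be_0-B(\pi_i\eta^b_{i+\cdot}).
\]
Apply \eqref{eq:var} to each $i$, take expectations and sum. Terms with different $i$ are orthogonal conditionally on $\Fc_{n_0}$, and $\sum_i\|\pi_i\eta^b\|_2^2\le\|\eta^b\|_2^2$. Hence
\begin{equation}\label{eq:block}
 \E\sum_{n>n_0}\la Y^b_n,\Lambda Y^b_n\ra\le\E\sum_{n\in b}\Bigl(\la v_n,\Theta(\Lambda)v_n\ra+\frac12|\eta_n|^2\Bigr).
\end{equation}

\emph{Step 3.} We have $Y^b_n=Y_n\mathbf 1_b(n)$ unless $n$ is within $L+1$ of $n_0$ or $n_1$. Both $\E|Y_n|^2$ and $\E|Y^b_n|^2$ are at most $C\,\E[|v_n|^2+\sum_{|k|\le L+1}|\eta_{n+k}|^2]$. Summing \eqref{eq:block} over the blocks thus gives the assertion with the error
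\[
 C\sum_{k\ge0}\ \sum_{|n-r-k\ell|\le2L+2}\E\bigl[|v_n|^2+|\eta_n|^2\bigr]
\]
in place of $\eps\mathcal E$, where $v_n=0$ for $n\le0$ and $C$ does not depend on $\ell$. The average of this error over $r$ is at most $C(4L+5)\mathcal E/\ell$. It remains to take $\ell$ large and choose the best $r$.
\end{proof}

For $\Q\in\Pi_N$, let $\bar M_n:=\E_n[X_{\bar n}]$. This martingale is bounded by a constant that depends only on the marginals. By the Burkholder--Davis--Gundy inequality, $[\bar M]_{\bar n}$ is bounded in $L^2$, uniformly in $N$ and $\Q$.

\begin{proposition}\label{prop:key}
Fix a compact set $\Kc\subset\Dc$, an integer $p\ge0$ and $\eps>0$. For all large $N$ and all $\Q\in\Pi_N$ with $I:=I_K(\Q)<\infty$,
\begin{equation}\label{eq:close}
 \E\max_n|X_n-\bar M_n|^2\le\eps(1+I).
\end{equation}
Moreover, for every predictable $\Kc$-valued process $\Lambda$ that changes value at most $p$ times on each path,
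\begin{equation}\label{eq:key}
 \E\sum_{n=1}^{\bar n}\bigl(\la\Delta X_n,\Lambda_n\Delta X_n\ra-\la\Delta\bar M_n,\Theta(\Lambda_n)\Delta\bar M_n\ra\bigr)\le I+\eps(1+I).
\end{equation}
\end{proposition}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem:rep}, and let $\xi_n=\E_n[(R\eta)_n]$ and $M=X+\xi$. Put $m=\lceil\delta_N^{-1/2}\rceil$ and $n^*=\bar n-m$. All $o(1)$ terms below are uniform in $\Q$ and $\Lambda$. For $n\le n^*$ and $0\le k<m$, the martingale property gives
\[
 \xi_n=\E_n[(R\eta)_{n+k}]+\E_n[X_{n+k}-X_n].
\]
Averaging over $k$ yields $|\xi_n|\le\beta_m\E_n\|\eta\|+m\delta_N$, where
\[
 \beta_m^2=\frac1{2\pi}\int_{-\pi}^\pi|\widehat R(\omega)|^2\,\Bigl|\frac1m\sum_{k<m}e^{ik\omega}\Bigr|^2d\omega\longrightarrow0
\]
by dominated convergence. Doob's inequality now gives $\E\max_{n\le n^*}|\xi_n|^2\le o(1)(1+I)$. For $n\ge n^*$ we have $|X_n-\bar M_n|\le m\delta_N\to0$. Consequently,
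\begin{equation}\label{eq:MM}
 \E|M_{n^*}-\bar M_{n^*}|^2\le o(1)(1+I).
\end{equation}
Applying Doob's inequality to $M-\bar M$ up to $n^*$ proves \eqref{eq:close}.

For \eqref{eq:key}, add $0$ to $\Kc$ and apply Lemma~\ref{lem:loc} with a tolerance $\eps'$ and with $v_n=\Delta M_n\mathbf 1_{n\le n^*}$. Then $Y_n=\Delta X_n$ for $n\le n^*$, and $\mathcal E\le C(1+I)$. On each block contained in $[1,n^*]$, let $\Lambda'$ be the value of $\Lambda$ at the first index of the block. Let $\Lambda'=0$ elsewhere. The lemma applies to $\Lambda'$, and by \eqref{eq:MM} we may replace $v$ by $\Delta\bar M$ at a cost $o(1)(1+I)$.

The processes $\Lambda$ and $\Lambda'$ differ at no more than $(p+2)\ell$ indices $n\le n^*$. Replacing $\Lambda'$ by $\Lambda$ therefore costs at most
\[
 C\Bigl((p+2)\ell\,\bigl(\delta_N^2+\E\max_n|\Delta\bar M_n|^2\bigr)+m\delta_N^2+\E|\bar M_{\bar n}-\bar M_{n^*}|^2\Bigr)\le o(1)(1+I).
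\]
Choose $\eps'$ small and then $N$ large.
\end{proof}

\subsubsection{The upper bound}

\begin{proposition}\label{prop:upper}
Under \eqref{eq:growth}, there is a model with $\limsup_ND^N_K(\Phi)\le\E[\Phi(\tau,M,A)-J(A,M)]$.
\end{proposition}

\begin{proof}
We may assume that the upper limit exceeds $-\infty$. By Proposition~\ref{prop:duality}, along a subsequence there are $\Q_N\in\Pi_N$ with finite penalties $I_N$ such that $\E_{\Q_N}[\Phi(\gamma^X)]-I_N$ tends to this upper limit.

\emph{Step 1.} We bound the penalties. Choose $\lambda>1$ with $\lambda\Lambda_0\in\Dc$. By \eqref{eq:growth}, \eqref{eq:close}, and \eqref{eq:key} for the constant weight $\lambda\Lambda_0$,
\[
 \E[\Phi(\gamma^X)]-I_N\le C-\bigl(1-\lambda^{-1}-o(1)\bigr)I_N .
\]
Hence $(I_N)$ is bounded, and $\max_n|X_n-\bar M_n|\to0$ in $L^2$. Using \eqref{eq:key} with a small positive multiple of $\Id$ shows that $\E\tr[X]_{\bar n}$ is bounded as well.

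\emph{Step 2.} The price may move a fixed distance in vanishing calendar time, so we change the clock. Let
\[
 \chi_n=n/N+\tr[X]_n+\tr[\bar M]_n,
\]
and extend all sequences linearly to real indices. Put $\psi(s)=s/(1-s)$. For an integer $t$ and $s\in[t-1,t)$, let $\tilde\nu(s)$ be the real index at which $\chi-\chi_{N(t-1)}$ reaches $\psi(s-t+1)$, capped at $Nt$. Set $\tilde\nu(T)=\bar n$. Then $\tilde\nu/N$ is a time change, and each $\nu(s):=\lceil\tilde\nu(s)\rceil$ is a stopping time. The continuous process
\[
 \Xi^N:=\bigl(\tilde\nu/N,\ X_{\tilde\nu},\ [X]_{\tilde\nu},\ [\bar M]_{\tilde\nu}\bigr)
\]
is adapted to $(\Fc_{\nu(s)})$. The value of $\Phi$ at its first three components is $\Phi(\gamma^X)$.

We check that $(\Xi^N)$ is tight. Fix $\beta\in(0,1)$. Since $\E\chi_{\bar n}\le C$, the process is constant on $[t-\beta,t]$ outside an event of probability at most $C/\psi(1-\beta)$. On $[t-1,t-\beta]$, the first, third and fourth components are uniformly Lipschitz. The second is uniformly close in $L^2$ to $\bar M_\nu$. The variable $\max_n\Delta\chi_n$ is bounded and tends to $0$ in probability. So for $s<s'$ in this interval, the Burkholder--Davis--Gundy inequality gives
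\[
 \E\sup_{s\le s''\le s'}|\bar M_{\nu(s'')}-\bar M_{\nu(s)}|^4\le C\,\E(\chi_{\nu(s')}-\chi_{\nu(s)})^2\le C_\beta(s'-s)^2+o(1).
\]
Summing this estimate over a fine fixed grid controls the modulus of continuity and proves tightness.

Let $\Xi=(\tau,M,A,\Sigma)$ be a limit in law along a further subsequence. The processes $\bar M_\nu$ and $\bar M_\nu\bar M_\nu^\top-[\bar M]_\nu$ are martingales, bounded in $L^2$ uniformly in $N$. Hence $M$ and $MM^\top-\Sigma$ are martingales in the filtration of $\Xi$ and in its usual augmentation. Thus $\Sigma=\la M\ra$. The marginal constraints pass to the limit, and $\E\tr A_T<\infty$ by Fatou's lemma. So $(\tau,M,A)$ is a model.

\emph{Step 3.} We bound $J$. Let $\Kc\subset\Dc$ be compact and convex with $\Lambda_0\in\Kc$. Take finitely many disjoint intervals $(s_l,s_l']$, each with closure in some $[t-1,t)$, and continuous $\Kc$-valued functions $f_l$ of the path stopped at $s_l$. Let $\Lambda_s=f_l(\Xi)$ on $(s_l,s_l']$ and $\Lambda_s=\Lambda_0$ elsewhere.

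Apply \eqref{eq:key} to the predictable weight that equals $f_l(\Xi^N)$ for $\nu(s_l)<n\le\nu(s'_l)$ and $\Lambda_0$ otherwise. By the choice of clock, the increments of $[X]$ over these intervals are uniformly bounded. The terms in $\bar M$ are bounded in $L^2$. We can therefore pass to the limit and obtain
\begin{equation}\label{eq:test}
 \E\int_0^T\bigl(\la\Lambda_s-\Lambda_0,\alpha_s\ra-\la\Theta(\Lambda_s),\sigma_s\ra\bigr)dV_s\le\liminf_N\bigl(I_N-\E\la\Lambda_0,[X]_{\bar n}\ra\bigr).
\end{equation}
The measure $d\PP\,dV$ is finite and does not charge fixed times. For this measure, the weights above are $L^1$-dense among predictable $\Kc$-valued processes, so \eqref{eq:test} holds for all such processes. Fix a dense sequence in $\Dc$ that starts with $0$, and let $\Lambda_s$ maximize the integrand among its first $k$ terms. As $k\to\infty$, monotone convergence shows that the left side tends to $\E[J(A,M)-\la\Lambda_0,A_T\ra]$.

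Finally, $\Psi:=\Phi-\la\Lambda_0,A_T\ra$ is continuous and at most $C(1+\|x\|_\infty)$, and $\max_n|X_n|$ is bounded in $L^2$. Hence $\limsup_N\E[\Psi(\gamma^X)]\le\E[\Psi(\tau,M,A)]$. Combining the two bounds proves the proposition.
\end{proof}

\subsubsection{The lower bound}

In Kusuoka's construction~\cite{Kus}, the price and the martingale differ by a multiple of the last increment. We use general linear filters, together with independent noise.

A \emph{filter} is a finitely supported sequence $u=(u_k)_{k\in\Z}$ of rational $d\times(d+p)$ matrices, for some $p\ge1$. Its response to an input $w=(v,z)\in\R^d\times\R^p$ is $y=ve_0-BR^{-1}(uw)$, that is,
\begin{equation}\label{eq:response}
 y_0=v-u_0w,\qquad y_k=(u_{k-1}-u_k)w\quad(k\ge1).
\end{equation}
For a random input with $\E[ww^\top]=\operatorname{diag}(\sigma,\Id)$, set
\[
 \mathsf A_u(\sigma)=\E\sum_{k\ge0}y_ky_k^\top,\qquad\mathsf c_u(\sigma)=\frac12\|R^{-1}(uw)\|_2^2 .
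\]
Both are affine functions of $\sigma$. The zero filter gives $\mathsf A_0(\sigma)=\sigma$ and $\mathsf c_0=0$.

\begin{lemma}\label{lem:filter}
If $j(\alpha,\sigma)<\infty$ and $\eps>0$, some filter satisfies $|\mathsf A_u(\sigma)-\alpha|<\eps$ and $\mathsf c_u(\sigma)<j(\alpha,\sigma)+\eps$.
\end{lemma}

\begin{proof}
Consider finitely valued random pairs $(v,\eta)\in\R^d\times\ell^2(\Z)$ with $\E[vv^\top]=\sigma$, and let $y=ve_0-B\eta$. By mixing, the points $(\E\sum y_ky_k^\top,e)$ with $e\ge\frac12\|\eta\|_2^2$ form a convex set. Its closure is the epigraph of a closed convex function $f\ge0$ on $\Sy$, with $f(\sigma)=0$ and conjugate
\[
 f^*(\Lambda)=\sup_{(v,\eta)}\E\bigl[\la y,\Lambda y\ra-\tfrac12\|\eta\|^2\bigr].
\]
By \eqref{eq:var}, $f^*(\Lambda)=\la\Theta(\Lambda),\sigma\ra$ on $\Dc$. Suppose that $f^*(\Lambda)<\infty$. Taking for $\eta$ a large multiple of a fixed sequence with an independent random sign shows that $2B^*\Lambda B\le\Id$. For $0<t<1$ we then have $t\Lambda\in\Dc$ and $f^*(t\Lambda)\le tf^*(\Lambda)$, so
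\[
 t\bigl(\la\Lambda,\alpha\ra-f^*(\Lambda)\bigr)\le j(\alpha,\sigma).
\]
Thus $f(\alpha)=f^{**}(\alpha)\le j(\alpha,\sigma)$, and some pair $(v,\eta)$ satisfies the two required strict inequalities.

Realize this pair on a finite probability space. Let the coordinates of $z$ be an orthonormal basis of the orthogonal complement, in $L^2$, of the coordinates of $v$. Then $w=(v,z)$ satisfies $\E[ww^\top]=\operatorname{diag}(\sigma,\Id)$, and $\eta=Uw$ for a linear map $U:\R^{d+p}\to\ell^2(\Z)$. Approximating the columns of $U$ by images under $R^{-1}$ of finitely supported rational sequences gives the filter.
\end{proof}

\begin{proposition}\label{prop:lower}
Under \eqref{eq:growth}, every model satisfies $\liminf_ND_K^N(\Phi)\ge\E[\Phi(\tau,M,A)-J(A,M)]$.
\end{proposition}

\begin{proof}
We may assume that $\E J(A,M)<\infty$. Note that $M$ is bounded.

\emph{Step 1.} We reduce to finitely many filters. Enumerate the filters, and let $u(s)$ be the first that satisfies Lemma~\ref{lem:filter} at $(\alpha_s,\sigma_s)$. This defines a predictable process $d\PP\,dV$-almost everywhere. Now make three changes. Replace all but finitely many filters by zero. Approximate the result in $d\PP\,dV$-measure by an adapted right-continuous step process, with a finite deterministic grid and values in the same finite set. Finally, set it to zero once $V$ reaches a large constant $\bar V$.

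Since $|\alpha|,|\sigma|\le1$ and $\E V_T<\infty$, we can in this way make $\E\int|\mathsf A_u(\sigma)-\alpha|\,dV$ arbitrarily small, while $\E\int\mathsf c_u(\sigma)\,dV$ exceeds $\E J(A,M)$ by arbitrarily little. Put $A^u=\int_0^\cdot\mathsf A_u(\sigma)\,dV$. By the continuity and linear growth of $\Phi$, it suffices to prove, for one such process $u$, that
\begin{equation}\label{eq:goal}
 \liminf_ND_K^N(\Phi)\ge\E\Bigl[\Phi(\tau,M,A^u)-\int_0^T\mathsf c_u(\sigma)\,dV\Bigr].
\end{equation}
Padding with zeros, we may assume that all the filters have the same $p$ and vanish for $|k|\ge L$. Write $V'=V\wedge\bar V$. Then $dV'=dV$ wherever $u\ne0$.

\emph{Step 2.} We sample the martingale. By \eqref{eq:delta}, choose $\theta=\theta_N\to0$ with $\theta^3N\delta_N^2/\log N\to\infty$. Put $h=\theta\delta_N$, $m=\lceil\theta N\rceil$ and $i_t=Nt-m$. Call $i$ \emph{regular} if $N(t-1)<i\le i_t$ for some maturity $t$.

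Set $s_0=0$. For a regular index $i$ in period $t$, let $s_i$ be the first time after $s_{i-1}$, capped at $t$, at which one of the following has happened since $s_{i-1}$:
\begin{itemize}
\item[(a)] $M$ has moved by a distance $h$;
\item[(b)] $s+V'_s$ has increased by $h^2$;
\item[(c)] $\tau$ has increased by $1/((1-4\theta)N)$.
\end{itemize}
For $i_t<i\le Nt$, let $s_i=t$. These are stopping times.

Let $\Upsilon=\sum_i|M_{s_i}-M_{s_{i-1}}|^2$. Since $M$ is bounded, the sum over $i\ge n$ has conditional expectation at most $C$ given $\Fc_{s_n}$. The energy inequality for increasing processes \cite[Chapter~VI]{DM} then gives $\E\Upsilon^k\le k!\,C^k$ for all $k$. Hence the event $E_N=\{\Upsilon\le\theta Nh^2\}$ satisfies
\begin{equation}\label{eq:bad}
 \PP(E_N^c)\le C\exp(-\theta^3N\delta_N^2/C)=o(1/N).
\end{equation}
On $E_N$ and for large $N$, each period has at most $\theta N$ steps of type (a), at most $(T+\bar V)/h^2\le\theta N$ of type (b), and at most $(1-4\theta)N$ of type (c). Their total is less than $N-m$. Therefore, on $E_N$,
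\begin{equation}\label{eq:good}
 s_{i_t}=t\ \text{ for all }t,\qquad\max_i(s_i-s_{i-1})\le h^2,\qquad\max_i|\tau_{s_i}-i/N|\le C\theta .
\end{equation}
The last bound holds because, before the cap is reached, all but $2\theta N$ steps of a period are of type (c).

\emph{Step 3.} We define the price. Let $\epsilon_i$ be independent and uniform on $\{-1,1\}^p$, independent of the model, and let $\Gc_i=\Fc_{s_i}\vee\sigma(\epsilon_1,\dots,\epsilon_i)$. For regular $i$, put
\begin{align*}
 w_i&=\bigl(M_{s_i}-M_{s_{i-1}},\ (V'_{s_i}-V'_{s_{i-1}})^{1/2}\epsilon_i\bigr),\\
 \Sigma_i&=\operatorname{diag}\bigl(\la M\ra_{s_i}-\la M\ra_{s_{i-1}},\ (V'_{s_i}-V'_{s_{i-1}})\Id\bigr).
\end{align*}
For other $i$, put $w_i=0$ and $\Sigma_i=0$. Both $w_i$ and $w_iw_i^\top-\Sigma_i$ are $(\Gc_i)$-martingale differences. We have $|w_i|\le Ch$, and $\sum|w_i|^2$ is bounded in $L^2$. The Burkholder--Davis--Gundy inequality also gives
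\begin{equation}\label{eq:fourth}
 \E|w_iw_i^\top-\Sigma_i|^2\le Ch^2\,\E|w_i|^2 .
\end{equation}
With $u^i=u(s_{i-1})$, define
\[
 X_n=M_{s_n}-\xi_n-\xi'_n,\qquad\xi_n=\sum_{i\le n}u^i_{n-i}w_i,
\]
where $\xi'_n=\frac{Nt-n}m(M_t-M_{s_{i_t}})$ for $i_t<n\le Nt$, and $\xi_n'=0$ otherwise. The term $\xi'$ spreads any unfinished move of $M$ over the last $m$ dates of the period. It vanishes on $E_N$, so $\|\xi'\|_2\to0$ by \eqref{eq:bad}.

For large $N$ we have $|\Delta X_n|\le Ch+C/m\le\delta_N$. We also have $m\ge L$, so that $X_{Nt}=M_t$ at every maturity. The law $\Q_N$ of $X$ therefore belongs to $\Pi_N$. Moreover, $X$ is uniformly bounded and $\tr[X]_{\bar n}\le C(1+\sum|w_i|^2)$. Hence the variables $\Phi(\gamma^X)$ are uniformly integrable.

\emph{Step 4.} We estimate the penalty. Let $\eta=\sum_iR^{-1}(u^i_{\cdot-i}w_i)$. A strategy $H$ evaluated along $X$ is adapted to $(\Gc_n)$. The process $M_{s_n}$ is a martingale, and $\xi_n=\E[(R\eta)_n\mid\Gc_n]$. Summation by parts gives
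\[
 \E\sum_nH_n\cdot\Delta X_{n+1}=\E\la Rq,\eta\ra+\E\la q,\xi'\ra\le\bigl(\|\eta\|_2+c^{-1/2}\|\xi'\|_2\bigr)\|Rq\|_2 .
\]
Thus $I_K(\Q_N)\le\frac12(\|\eta\|_2+o(1))^2$.

The summands of $\eta$ are orthogonal, and in their second moments we may replace $w_iw_i^\top$ by $\Sigma_i$. On $E_N$ the resulting sum is a Riemann sum for $2\int\mathsf c_u(\sigma)\,dV$, and it is always at most $CV_T$. Since $u$ has finitely many jumps and $V$ is continuous, \eqref{eq:good} and dominated convergence give
\begin{equation}\label{eq:pen}
 \limsup_NI_K(\Q_N)\le\E\int_0^T\mathsf c_u(\sigma)\,dV .
\end{equation}

\emph{Step 5.} We identify the payoff. Let $y^i$ be the response \eqref{eq:response} of $u^i$ to $w_i$. On $E_N$ we have $\Delta X_n=\sum_{k=0}^Ly_k^{n-k}$. Expand the products and group the terms by the later of the two input dates. Uniformly in $n$, this gives
\[
 [X]_n=\sum_{i\le n}\sum_{k\ge0}y_k^i(y_k^i)^\top+\sum_{i\le n}U_i+O(h^2),
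\]
where $U_i$ is linear in $w_i$ with $\Gc_{i-1}$-measurable coefficients of size $O(h)$. By Doob's inequality, the maximum over $n$ of the second sum is $O(h)$ in $L^2$. The first sum is linear in the matrices $w_iw_i^\top$, with bounded predictable coefficients. By \eqref{eq:fourth}, we may replace these matrices by $\Sigma_i$ with an error of the same order. What remains is a Riemann sum for $A^u_{s_n}$. Hence $\max_n|[X]_n-A^u_{s_n}|\to0$ in probability.

Let $\gamma=(\tau,M,A^u)$. Let $\rho_N$ be the strictly increasing time change that interpolates $i/N\mapsto(1-1/N)s_i+i/N^2$ linearly. The convergence just proved, \eqref{eq:good} and $|\xi_n|\le Ch$ imply that $\|\gamma^X-\gamma\circ\rho_N\|_\infty\to0$ in probability. Therefore
\[
 \Phi(\gamma^X)=\Phi(\gamma^X\circ\rho_N^{-1})\longrightarrow\Phi(\gamma)
\]
in probability, and in $L^1$ by uniform integrability. Together with \eqref{eq:pen} and Proposition~\ref{prop:duality}, this proves \eqref{eq:goal}.
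\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:growth}, $\Phi$ is integrable in every model. Since models with $J=0$ exist, Proposition~\ref{prop:lower} gives $\liminf_ND^N_K(\Phi)\ge P_K(\Phi)>-\infty$. Proposition~\ref{prop:upper} bounds the upper limit by the value of a single model. This model is therefore optimal, and its value is the finite limit.
\end{proof}

\subsection{Proofs for Section~\ref{sec:var}}

Convexity and differentiability on the open set $\Dc$ show that, for $\Lambda\in\Dc$,
\begin{equation}\label{eq:fenchel}
 \la\Lambda,\alpha\ra-j(\alpha,\sigma)\le\la\Theta(\Lambda),\sigma\ra,\quad\text{with equality if and only if }\alpha=\nabla_\Lambda\la\Theta(\Lambda),\sigma\ra .
\end{equation}
This gradient is linear in $\sigma$ and lies in $\Sy_+$. For $d=1$ it equals $\Theta'(\lambda)\sigma$, where $\Theta'(\lambda)=[(\Id-2\lambda S)^{-2}]_{00}>0$.

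\begin{proof}[Proof of Proposition~\ref{prop:swap}]
For fixed $M$, \eqref{eq:fenchel} shows that the maximum over $A$ in \eqref{eq:P} is $\E\la\Theta(\Lambda),\la M\ra_T\ra$. With Theorem~\ref{thm:main}, this proves the formulas for $\Lambda\in\Dc$.

Let $d=1$ and $\lambda>\lambda_*$. For $k>0$, take a model with $A_s=\la M\ra_s+ks/T$. Since $j$ is subadditive and $j(\alpha,0)=\lambda_*\alpha$, we have $J\le\lambda_*k$. Theorem~\ref{thm:main} for the bounded claim $\lambda(A_T\wedge k)$ gives $\liminf_ND_K^N(\lambda A_T)\ge(\lambda-\lambda_*)k$. Now let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
(i) The martingale $\lambda_s=\E[F'(\zeta)\mid\Fc_s]$ takes values in a compact subset of $\Dc$. Let $A'=\int_0^\cdot\Theta'(\lambda_s)\,d\la M\ra_s$. Compare $A$ with $(1-t)A+tA'$, use the convexity of $J$, and let $t\downarrow0$. Optimality and optional projection give
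\[
 \E\Bigl[\int_0^1\lambda\,dA-J(A,M)\Bigr]\ge\E\Bigl[\int_0^1\lambda\,dA'-J(A',M)\Bigr]=\E\int_0^1\Theta(\lambda)\,d\la M\ra .
\]
So equality holds almost everywhere in \eqref{eq:fenchel}, which means that $A=A'$. In particular, $M$ is constant wherever $A$ is. Changing time by the inverse of $A$ gives the martingale $W$.

For the other parts, note that the objective is now
\begin{equation}\label{eq:obj}
 \E\Bigl[F(\zeta)-\int_0^\zeta j\Bigl(1,\frac{d\la W\ra_r}{dr}\Bigr)dr\Bigr].
\end{equation}
Conversely, take any bounded continuous martingale $W$ from $x_0$ with absolutely continuous quadratic variation, stopped at an integrable stopping time $\zeta$ with $W_\zeta\sim\mu$. It defines a model with value \eqref{eq:obj}, through $\tau_s=s$, $A_s=\zeta\wedge\frac s{1-s}$ and $M=W_A$. So our pair $(W,\zeta)$ is optimal among all such pairs.

We use the idea, from Beiglb\"ock, Cox and Huesmann~\cite{BCH}, of moving the continuation of a running path to a stopped path. Fix $r>0$. Let $(\mathcal T,\mathcal T')$ be $([r,\infty),[0,r))$ in the concave case and $([0,r],(r,\infty))$ in the convex case. Put $\nu_r=\PP(W_\zeta\in\cdot\,,\,\zeta\in\mathcal T')$. We claim that
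\begin{equation}\label{eq:avoid}
 \text{almost surely, the interior of }W(\mathcal T\cap[0,\zeta))\text{ does not meet }\operatorname{supp}\nu_r .
\end{equation}
Let $p(z)=\PP(z\in W(\mathcal T\cap[0,\zeta)))$ and $p'=d\nu_r/d\mu$. It suffices to show that $p\wedge p'=0$ $\mu$-almost everywhere. Indeed, every open interval with rational endpoints that is covered with positive probability is then $\nu_r$-null.

Suppose otherwise. Add to the initial $\sigma$-field an independent variable $Z\sim\mu$ and an independent uniform variable. Let $\vartheta$ be the first time in $\mathcal T$ at which $W=Z$. On $\{\vartheta<\zeta\}$, the variable $W_\vartheta$ has distribution $p\mu$. Using the uniform variable, choose disjoint events $E\subset\{\vartheta<\zeta\}$ and $E'\subset\{\zeta\in\mathcal T'\}$, known at times $\vartheta$ and $\zeta$ respectively, such that
\[
 \PP(W_\vartheta\in\cdot\,,E)=\PP(W_\zeta\in\cdot\,,E')=\tfrac12(p\wedge p')\mu .
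\]
On $E$, stop at $\vartheta$. On $E'$, continue from $z=W_\zeta$ with a conditionally independent copy of $(W_{\vartheta+\cdot},\zeta-\vartheta)$, drawn from its law given $E$ and $W_\vartheta=z$.

The new process is a bounded martingale with terminal law $\mu$. The expected integral in \eqref{eq:obj} is unchanged, because its integrand does not depend explicitly on time. The duration $D=\zeta-\vartheta>0$ removed on $E$ has the same distribution as the duration $D'$ added on $E'$. In both cases, strict concavity or convexity gives
\[
 \E[F(\zeta+D')-F(\zeta);E']>\E[F(r+D)-F(r);E]\ge\E[F(\vartheta+D)-F(\vartheta);E].
\]
This contradicts optimality and proves \eqref{eq:avoid}. We use it for all rational $r$ simultaneously.

(ii) The closed sets $\operatorname{supp}\nu_r$ increase with $r$, so $b(z):=\inf\{r>0:z\in\operatorname{supp}\nu_r\}$ is lower semicontinuous. Almost surely $W_\zeta\in\operatorname{supp}\nu_r$ for every rational $r>\zeta$, and hence $b(W_\zeta)\le\zeta$. Thus $\zeta':=\inf\{r:r\ge b(W_r)\}$ satisfies $\zeta'\le\zeta$ and $b(W_{\zeta'})\le\zeta'$.

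On $\{\zeta'<\zeta\}$, part (i) shows that $W$ takes values on both sides of $W_{\zeta'}$ immediately after $\zeta'$. So for some rational $r\in(\zeta',\zeta)$, the point $W_{\zeta'}$ lies in the interior of $W([r,\zeta))$. It also lies in $\operatorname{supp}\nu_r$. By \eqref{eq:avoid}, $\zeta'=\zeta$ almost surely.

(iii) Put $b_+(r)=\operatorname{ess\,sup}\max_{[0,r]}W$ and $b_-(r)=\operatorname{ess\,inf}\min_{[0,r]}W$. These functions are monotone and left-continuous, and they bound $W$. Since $\mu(\{x_0\})=0$, we have $\zeta>0$ almost surely, so $W$ immediately takes values on both sides of $x_0$. Each $z\in(b_-(r),b_+(r))$ therefore lies in the interior of $W([0,r]\cap[0,\zeta))$ with positive probability. By \eqref{eq:avoid}, this interval is $\nu_r$-null. Hence, almost surely, $W_\zeta\notin(b_-(r),b_+(r))$ for all rational $r<\zeta$. Letting $r\uparrow\zeta$ completes the proof.
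\end{proof}

\subsection{Proofs for Section~\ref{sec:limits}}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) Taking $A=\la M\ra$ gives the lower bound. For the upper bound, in every model,
\[
 \Phi(\tau,M,A)-\frac1\eps J(A,M)\le\Phi(\tau,M,\la M\ra)+\int_0^T\Bigl(L|\alpha-\sigma|-\frac1\eps j(\alpha,\sigma)\Bigr)dV .
\]
When $\alpha\ne\sigma$, test \eqref{eq:j} with $\Lambda=\eps L(\alpha-\sigma)/|\alpha-\sigma|\in\Dc$. The integrand is then at most $\eps^{-1}\la\Theta(\Lambda)-\Lambda,\sigma\ra$. The Neumann series in \eqref{eq:Theta} gives
\[
 \|\Theta(\Lambda)-\Lambda\|\le\frac{2\eps^2L^2\|S\|}{1-2\eps L\|S\|}.
\]
Since $\E\tr\la M\ra_T=\sum_a\operatorname{Var}(\mu^a_T)$, the bound follows.

(ii) The values increase to the supremum of $\E[\Phi]$ over models with $\E J<\infty$. We show that such models are dense. In \eqref{eq:var}, take $v=0$ and let $R\eta$ be supported at $0$. This gives $\Lambda\le\Id/(4c)$ on $\Dc$, so $j(\alpha,0)\le C\tr\alpha$. Next, for $\ell\in\mathbb N$, take $(R\eta)_k=(1-(k+1)/\ell)^+v\,\mathbf 1_{k\ge0}$. Then $y$ has $\ell$ entries equal to $v/\ell$, so $\Theta(\Lambda)\ge\Lambda/\ell-C_\ell\Id$ and $j(\sigma/\ell,\sigma)\le C_\ell\tr\sigma$. By subadditivity, $\E J(A+\la M\ra/\ell,M)<\infty$ in every model. Letting $\ell\to\infty$ and using bounded convergence finishes the proof.
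\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AKS} A. Alfonsi, F. Kl\"ock and A. Schied. Multivariate transient price impact and matrix-valued positive definite functions. \emph{Math. Oper. Res.} 41 (2016), 914--934.
\bibitem{BD} P. Bank and Y. Dolinsky. Scaling limits for super-replication with transient price impact. \emph{Bernoulli} 26 (2020), 2176--2201.
\bibitem{BDG} P. Bank, Y. Dolinsky and S. G\"okay. Super-replication with nonlinear transaction costs and volatility uncertainty. \emph{Ann. Appl. Probab.} 26 (2016), 1698--1726.
\bibitem{BDP} P. Bank, Y. Dolinsky and A.-P. Perkki\"o. The scaling limit of superreplication prices with small transaction costs in the multivariate case. \emph{Finance Stoch.} 21 (2017), 487--508.
\bibitem{BDHN} E. Bayraktar, S. Deng, D. Huang and D. Norgilas. Price-impact martingale optimal transport. arXiv:2611.17247.
\bibitem{BDHN2} E. Bayraktar, S. Deng, D. Huang and D. Norgilas. A coupled Brenier--Strassen theorem for martingale transport with price impact. arXiv:2612.50578.
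\bibitem{BCH} M. Beiglb\"ock, A. M. G. Cox and M. Huesmann. Optimal transport and Skorokhod embedding. \emph{Invent. Math.} 208 (2017), 327--400.
\bibitem{BHP} M. Beiglb\"ock, P. Henry-Labord\`ere and F. Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.} 17 (2013), 477--501.
\bibitem{CW1} A. M. G. Cox and J. Wang. Root's barrier: construction, optimality and applications to variance options. \emph{Ann. Appl. Probab.} 23 (2013), 859--894.
\bibitem{CW2} A. M. G. Cox and J. Wang. Optimal robust bounds for variance options. arXiv:1308.4363.
\bibitem{DM} C. Dellacherie and P.-A. Meyer. \emph{Probabilities and Potential B}. North-Holland, 1982.
\bibitem{DS} Y. Dolinsky and H. M. Soner. Duality and convergence for binomial markets with friction. \emph{Finance Stoch.} 17 (2013), 447--475.
\bibitem{GHT} A. Galichon, P. Henry-Labord\`ere and N. Touzi. A stochastic control approach to no-arbitrage bounds given marginals, with an application to lookback options. \emph{Ann. Appl. Probab.} 24 (2014), 312--336.
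\bibitem{GS} S. G\"okay and H. M. Soner. Liquidity in a binomial market. \emph{Math. Finance} 22 (2012), 250--276.
\bibitem{Gor} M. I. Gordin. The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10 (1969), 1174--1176.
\bibitem{Kus} S. Kusuoka. Limit theorem on option replication cost with transaction costs. \emph{Ann. Appl. Probab.} 5 (1995), 198--221.
\bibitem{Tak} A. Takatsu. Wasserstein geometry of Gaussian measures. \emph{Osaka J. Math.} 48 (2011), 1005--1026.
\end{thebibliography}

\end{document}
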